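# The Price of Silence in Event-based Resilient Consensus with Monotone Memoryless Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study synchronous consensus on directed graphs with at most $F\ge1$ malicious agents, where an agent transmits only if its value would change by more than a threshold $c_0$. The protocols of Wang and Ishii have error bounds exponential in the number of agents and do not guarantee that transmissions end. Given a bound $n$ on the network size, we construct a monotone memoryless rule that stops transmitting under every attack on every $(F+1,F+1)$-robust graph, with error at most $(8n)^{F+2}c_0$. We then prove a matching lower bound. For fixed $F$, any common monotone memoryless rule based on relative values that is safe and stops on all these graphs has worst-case error $\Omega(n^{F+2})c_0$. On $(r,F+1)$-robust graphs with $r>F$, the optimal exponent in this class of rules is $\lfloor r/(r-F)\rfloor+1$.

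## I. Introduction

Sensor networks that must agree on a value face two difficulties: some nodes may be compromised, and every transmission costs energy. Mean subsequence reduced (MSR) algorithms address the first by discarding extreme values, and the connectivity they need is described by graph robustness [2], [3]. Event-triggered communication addresses the second by suppressing small changes.

Wang and Ishii [1] combined the two techniques. Their two protocols reach approximate consensus exactly on the $(F+1,F+1)$-robust graphs. With $N$ regular agents and weights bounded below by $\gamma\le1/2$, the better of their error bounds is
$$
\frac{1-\gamma^{N-1}}{\gamma^{N-1}(1-\gamma)}\,c_0\ \ge\ (2^N-2)\,c_0 .
$$
One reason for accepting an error is that communication may then cease. This is not guaranteed, however. Section V shows that, with equal weights, one malicious agent can keep both protocols transmitting forever.

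In this paper, we ask how small the error can be if transmissions must cease under every attack. We call this property *silence*. We keep the adversary model, the trigger, and the information pattern of Protocol 2 in [1]: an agent knows only the last transmitted values of itself and its neighbors. The rule may depend on a bound $n$ on the network size, just as the threshold in [1] is chosen using $N$. For monotone rules based on relative values, and fixed $r>F\ge1$, we prove that the optimal error on $(r,F+1)$-robust graphs is
$$
\Theta\big(n^{\lfloor r/(r-F)\rfloor+1}\big)\,c_0 .
$$
On the graphs of [1], this is $\Theta(n^{F+2})c_0$.

The difficulty is that the adversaries can divide their work. Some hold the regular values apart, while the others oscillate inside the resulting gap. An agent that ignores the oscillation can be held in place by a slightly larger group, and a chain of such agents widens the gap by a factor of order $n$. Repeating this gives the lower bound. The upper bound reverses the argument: a large persistent gap restricts the values of many adversaries, and too few remain free to cause oscillations.

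We briefly discuss related work. Extensions of [1] to ternary control [4] and multi-hop communication [5] also have exponential error bounds. In [4], the end of transmissions is observed in simulations. Without adversaries, the amortized midpoint algorithm [6] uses knowledge of $n$ to avoid exponential convergence time, but it needs a round counter and two values per message. Bounding how often Byzantine nodes can disturb correct ones was studied for tree problems in [7].

Several of our ingredients have precedents. The rule modifies the fault-tolerant midpoint [8]. Its unequal treatment of higher and lower neighbors, at a scale depending on the network size, resembles the clock synchronization algorithm of [9]. The search for a gap among sorted values follows [1, Theorem 2]. Lemma 4 adapts a comparison argument for the discrete infinity Laplacian [10].

Section II formulates the problem. Section III presents the protocol, and Section IV the lower bound. Section V gives an example, and Section VI concludes.

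## II. Silent Resilient Consensus Problem

### A. Preliminaries on graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph. The neighbors of $i$ form the set $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$, and we say that $i$ *hears* them. For $S\subseteq\mathcal V$, let $\mathcal X_S^r$ be the set of nodes of $S$ with at least $r$ neighbors outside $S$.

**Definition 1** ([2]). The graph is *$(r,s)$-robust* if any two nonempty disjoint sets $S_1,S_2$ satisfy $\mathcal X^r_{S_1}=S_1$, or $\mathcal X^r_{S_2}=S_2$, or $|\mathcal X^r_{S_1}|+|\mathcal X^r_{S_2}|\ge s$.

Fix integers $n>r>F\ge1$. Let $\mathbb G(n,r)$ be the class of $(r,F+1)$-robust graphs with at most $n$ nodes. Put $e=r-F$ and $m=\lfloor r/e\rfloor$, so that
$$
(m-1)e\le F<me\le r. \tag{1}
$$
The case of [1] is $r=F+1$, where $e=1$ and $m=F+1$.

### B. Event-based update rules

Let $x_i(k)$ be the value most recently transmitted by agent $i$ as of time $k$, denoted by $\hat x_i(k)$ in [1]. A *memoryless rule* is a function $f$ of an agent's own value and the multiset of its neighbors' values. All regular agents use the same rule, which may depend on $n,r,F$ and $c_0$. At step $k$, agent $i$ computes $y_i(k)=f\big(x_i(k);(x_j(k))_{j\in\mathcal N_i}\big)$ and sets
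$$
x_i(k+1)=\begin{cases}y_i(k)&\text{if }|y_i(k)-x_i(k)|>c_0,\\ x_i(k)&\text{otherwise.}\end{cases} \tag{2}
$$
In the first case it transmits, and we say that it *moves*. In the second it is *at rest*. Here $c_0>0$. In the algorithm and in all proofs, we choose units so that $c_0=1$.

**Definition 2.** A memoryless rule is *monotone* if
$$
f(x;z_1,\dots,z_d)=x+g(z_1-x,\dots,z_d-x),
$$
where $g$ is nondecreasing in each argument. Continuity is not required.

Trimmed means, medians and trimmed midpoints are examples.

### C. Adversary model and silent consensus

We use the $F$-total malicious model. At most $F$ agents are malicious. At each step, each of them chooses an arbitrary value $x_j(k)$, which is the same for everyone who hears it. The remaining agents are regular and form the set $\mathcal R$, with $N=|\mathcal R|$. Let
$$
V(k)=\max_{i\in\mathcal R}x_i(k)-\min_{i\in\mathcal R}x_i(k).
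$$

**Definition 3.** A rule achieves *silent consensus at error level $c$* on $\mathcal G$ if the following hold for all initial values, all choices of malicious agents, and all their behaviors.

1. *Safety:* The regular values remain in the interval spanned by the regular initial values.
2. *Consensus:* $\limsup_{k\to\infty}V(k)\le c$.
3. *Silence:* The regular agents make finitely many transmissions.

Call a set of agents *closed* if it contains a regular agent and each of its regular agents has fewer than $r$ neighbors outside it. Two disjoint closed sets would violate all three alternatives of Definition 1 with $s=F+1$. Hence
$$
\text{an $(r,F+1)$-robust graph has no two disjoint closed sets.} \tag{3}
$$

## III. A Silent Protocol with Polynomial Error

### A. Clipped MSR algorithm

Let $\rho=8n$. Define $\phi,\psi$ on $[0,\infty)$ by $\phi(w)+\psi(w)=w$, $\phi(0)=0$, and
$$
\psi(\rho^l)=\rho^{l-1}\quad(l=1,3,\dots),\qquad \phi(\rho^l)=\rho^{l-1}\quad(l=2,4,\dots),
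$$
with linear interpolation between $0,\rho,\rho^2,\dots$. The smaller of the two slopes is $1/\rho$ on $[0,\rho]$ and $1/(\rho^2-\rho)$ on each later piece. Thus all slopes are at least $\rho^{-2}$.

For $a\le b$, define the skewed midpoint
$$
T(a,b)=a+\phi(b-a)=b-\psi(b-a).
$$
It increases in each argument with slope at least $\rho^{-2}$, and $T(a+t,b+t)=T(a,b)+t$.

An agent with value $x$ performs four steps.

1. *(Sorting)* For $1\le q\le r$, let $a_q$ be the minimum of $x$ and the $q$th smallest neighbor value. Let $b_q$ be the maximum of $x$ and the $q$th largest. If there are fewer than $q$ neighbors, both equal $x$.
2. *(Clipping)* Compute
$$
\tilde a=\max_{1\le l\le m}\min\{a_{le},\,b_r-\rho^l\},\qquad
\tilde b=\min_{1\le l\le m}\max\{b_{le},\,a_r+\rho^l\}. \tag{4}
$$
3. *(Local update)* Let $y^-=T(\tilde a,b_r)$ and $y^+=T(a_r,\tilde b)$. Take $y$ to be the point of $[y^-,y^+]$ nearest to $x$.
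4. *(Transmission)* Apply (2).

By (1), we have $\tilde a\le a_r$ and $b_r\le\tilde b$, so indeed $y^-\le y^+$. Every operation in steps 1–3 preserves order and commutes with translations. The rule is therefore monotone.

An upward move ends at $y^-$ and a downward move at $y^+$. Since $b_r-\tilde a\ge\rho$ and $\tilde b-a_r\ge\rho$,
$$
y^-\le b_r-1,\qquad y^+\ge a_r+1. \tag{5}
$$

### B. Analysis of the protocol

**Theorem 1.** *Under the $F$-total malicious model, the clipped MSR algorithm achieves silent consensus on every graph in $\mathbb G(n,r)$ at error level*
$$
c=(8n)^{m+1}c_0 .
$$
*The number of steps at which some regular agent transmits is at most $\big(1+4(8n)^{2N}V(0)/c_0\big)^N$.*

Safety follows from (5), because $r>F$ places $a_r$ and $b_r$ within the range of the regular values. For silence, we show that after a move, the system never returns close to its earlier state.

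Let $\delta=\rho^{-2N}/4$. Fix times $k_1<k_2$ with
$$
|x_i(k_1)-x_i(k_2)|\le\delta\quad\text{for all }i\in\mathcal R. \tag{6}
$$
In Lemmas 1–4, a *step* is a time $k$ with $k_1\le k<k_2$. For $i\in\mathcal R$, let $\underline x_i$ and $\overline x_i$ be the minimum and maximum of $x_i$ over $[k_1,k_2]$. Translate the values so that $\min_i\underline x_i=0$, and put $R=\max_i\overline x_i$.

A regular agent is *active* if it moves at some step. Every active agent $i$ makes
$$
\text{an upward move to at least }\overline x_i-\delta\ \text{ and a downward move to at most }\underline x_i+\delta. \tag{7}
$$
Indeed, if $\overline x_i>x_i(k_1)$, then $\overline x_i$ is first reached by an upward move. Otherwise, by (6), the last move ends at or above $\overline x_i-\delta$. This move is longer than $1>\delta$, so it is upward. The other claim is symmetric.

We next choose a gap for each odd $l\ge1$. Let $\sigma=\rho^{l-1}$. At most $N-1$ of the $\underline x_i$ are positive. Hence one of the intervals $((3t+1)\sigma,(3t+4)\sigma]$, $0\le t<N$, contains none of them. Call it $(h,\theta]$. Then $\sigma\le h<\theta<\rho^l/2$, and
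$$
T(0,\theta)\ \ge\ T(\theta-\rho^l,\theta)=\theta-\sigma\ \ge\ h+2. \tag{8}
$$

**Lemma 1.** *Let $l\le m$ be odd. Suppose that at every step at least $(l-2)e$ malicious values are at most $\rho^{l-1}$. If the set $S(k)=\{j\in\mathcal V:x_j(k)\le\theta\}$ is not closed at a step $k$, then:*

1. *at step $k$, at least $le$ malicious values are negative;*
2. *at every step, at least $le$ malicious values are at most $\theta$.*

*Proof.* Let $L=\{i\in\mathcal R:\underline x_i\le h\}$, which is nonempty. Regular agents outside $L$ stay above $\theta$.

First, an active agent of $L$ has fewer than $(l-1)e$ regular neighbors outside $L$. Otherwise, at every step it has $b_{te}>\theta$ for $t<l$, while $a_r+\rho^t>\theta$ for $t\ge l$. Then $\tilde b>\theta$, and $y^+\ge T(0,\theta)\ge h+2$, contrary to (7). For $l=1$, this means that $L$ has no active agent.

Let $H=\max\{h,\max_{i\in L}\overline x_i\}$. Since $H\ge\rho^{l-1}$, an active agent of $L$ always has at most
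$$
(l-1)e-1+F-(l-2)e=r-1 \tag{9}
$$
neighbors above $H$. By (5), its upward moves end at or below $H-1$. By (7), it has $\overline x_i<H$. Inactive agents of $L$ have $\overline x_i\le h$, so $H=h$. Thus the regular part of $S(k)$ is $L$ at every step.

Suppose that $S(k)$ is not closed. Some $i\in L$ then has at least $r$ neighbors above $\theta$ at step $k$, and by (9) it is inactive. If $a_{le}\ge0$, then
$$
\tilde a\ge\min\{0,b_r-\rho^l\}\ge\theta-\rho^l .
$$
With $b_r>\theta$, (8) gives $y^->h+2$, and $i$ would move. Therefore $i$ has at least $le$ neighbors with negative values. They are malicious, which proves the first claim.

It follows that $i$ has at least $r+le$ neighbors outside $L$. Consider any step. If at least $r$ of these neighbors are above $\theta$, the preceding argument gives $le$ negative malicious values. Otherwise, more than $le$ of them are at most $\theta$, and these are malicious. ∎

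The reflection $x\mapsto R-x$ interchanges the roles of $a$ and $b$, and of $\phi$ and $\psi$. Hence the choice of a gap, (8), and Lemma 1 hold for the reflected values with *even* $l$.

Let $J$ be the largest $l\in\{1,\dots,m\}$ with $\rho^l<R$, and let $J=1$ if there is none.

**Lemma 2.** *At least one of the following holds.*

- (a) *For each $l\le J$, at every step at least $(l-1)e$ malicious values are at most $\rho^l$.*
- (b) *At every step, at least $(J-1)e$ malicious values exceed $R$.*

*The same statement holds for the reflected values.*

*Proof.* If $J=1$, then (b) is trivial. Let $J\ge2$.

Apply Lemma 1 successively to the odd levels $l\le J$. Its hypothesis is void for $l=1$, and its second conclusion at level $l$ supplies the hypothesis at level $l+2$. Suppose that at each of these levels, $S(k)$ fails to be closed at some step. Then for each odd $l\le J$, at least $le$ malicious values are always at most $\rho^l$. This gives (a) at both $l$ and $l+1$.

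Otherwise, at some odd level $l\le J$, the set $S(k)$ is closed at every step. Its values are below $\rho^l/2<R/2$. The sets of the reflected lemma at even levels up to $J$ have values above $R/2$. By (3), they are never closed.

Apply the reflected lemma successively to these even levels, starting from the void hypothesis at $l=2$. Its first conclusion shows that at least $le$ malicious values always exceed $R$, which also supplies the next hypothesis. The last even level is at least $J-1$, so (b) follows.

For the reflected values, interchange odd and even levels in this argument. Condition (a) is void at $l=1$. ∎

We now show that each agent moves only toward a target that is independent of the malicious values. A *min–max function* is a function of $x\in\mathbb R^{\mathcal R}$ built from coordinates and constants by taking minima and maxima. Order statistics are examples.

Every min–max function $M$ is nondecreasing and satisfies
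$$
M(\underline x)<M(\overline x)\ \Longrightarrow\ \underline x_j\le M(\underline x)\ \text{ and }\ M(\overline x)\le\overline x_j\quad\text{for some }j\in\mathcal R. \tag{10}
$$
This follows by induction. For a maximum, pass to a term attaining it at $\overline x$. For a minimum, pass to a term attaining it at $\underline x$.

**Lemma 3.** *For each $i\in\mathcal R$, there are min–max functions $\Lambda_i(x)\le x_i\le U_i(x)$ such that, at every step $k$, the quantities of agent $i$ satisfy*
$$
\tilde a\le\Lambda_i(x(k))\le a_r,\qquad b_r\le U_i(x(k))\le\tilde b .
$$
*In particular, $y^-\le T\big(\Lambda_i(x(k)),U_i(x(k))\big)\le y^+$.*

*Proof.* We construct $U_i$. The reflected part of Lemma 2 gives $\Lambda_i$ in the same way.

Define $b_q^*$ like $b_q$, but using only the regular neighbors. In both cases below, $U_i\le R$ at every step. The terms of $\tilde b$ with $l>J$ are at least $\rho^l\ge R$, so only those with $l\le J$ need checking.

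*Case 1: (b) holds.* Let $i$ have $p$ malicious neighbors, and take $U_i=b^*_{r-p}$. At most $(r-p-1)+p$ neighbors exceed $U_i$, so $b_r\le U_i$.

If $U_i=x_i$, then $b_{Je}\ge U_i$ trivially. Otherwise, at least $r-p$ regular neighbors are at or above $U_i$. By (b), so are at least $p-F+(J-1)e$ malicious neighbors. These numbers add up to $Je$, so again $b_{Je}\ge U_i$. Hence $b_{le}\ge U_i$ for all $l\le J$, and $\tilde b\ge U_i$.

*Case 2: (b) fails.* Then $J\ge2$ and (a) holds. Take
$$
U_i=\min_{1\le l\le J}\max\{b^*_{le},\rho^l\}.
$$
Since $b^*_{le}\le b_{le}$ and $a_r\ge0$, we have $U_i\le\tilde b$. By (a), at most $(le-1)+F-(l-1)e=r-1$ neighbors exceed the $l$th term. Hence $b_r\le U_i$. ∎

**Lemma 4.** *If (6) holds, no agent is active.*

*Proof.* Suppose otherwise. Let $\omega_i=\overline x_i-\underline x_i$ and $\omega=\max_i\omega_i>1$. For an active agent $i$, write $\overline\Lambda,\overline U$ and $\underline\Lambda,\underline U$ for the values of $\Lambda_i,U_i$ at $\overline x$ and $\underline x$. By (5), (7) and Lemma 3,
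$$
\overline x_i-\delta\le T(\overline\Lambda,\overline U),\qquad
\underline x_i+\delta\ge T(\underline\Lambda,\underline U),\qquad
\overline x_i-\delta\le\overline U-1. \tag{11}
$$
By (10), both $\overline\Lambda-\underline\Lambda$ and $\Delta=\overline U-\underline U$ are at most $\omega$. The slope bound on $T$ gives
$$
T(\underline\Lambda,\underline U)\ \ge\ T(\overline\Lambda-\omega,\underline U)\ \ge\ T(\overline\Lambda,\overline U)-\omega+\rho^{-2}(\omega-\Delta).
$$
Combining this with (11), we obtain
$$
\omega-\Delta\le\rho^2(\omega-\omega_i+2\delta).
$$
If the right side is less than 1, then $\Delta>0$. In that case, (10) provides a regular agent $j$ with $\omega_j\ge\Delta$ and $\overline x_j\ge\overline U>\overline x_i$. In particular, $j$ is active.

Start from an agent $i_0$ with $\omega_{i_0}=\omega$ and repeat this construction. For $t\le N$, the successive bounds are
$$
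\omega-\omega_{i_t}\le2\delta(\rho^2+\dots+\rho^{2t})<4\delta\rho^{2N}=1,
$$
so it can be repeated $N$ times. This yields $N+1$ regular agents with strictly increasing $\overline x_{i_t}$, which is impossible. ∎

*Proof of Theorem 1.* By safety, the vector of regular values stays in a cube of side $V(0)$. Partition this cube into at most $(1+V(0)/\delta)^N$ cells of side at most $\delta$. By Lemma 4, the vectors at two different steps with transmissions lie in different cells. This proves silence and the stated count.

It remains to show that $V(k)\le\rho^{m+1}$ whenever no regular agent moves at step $k$. Take $k_1=k$ and $k_2=k+1$, and suppose that $R>\rho^{m+1}$.

Choose the gap $(h,\theta]$ for the odd $l\in\{m,m+1\}$. Since $me>F$, every regular agent has $a_{me}\ge0$. Suppose that a regular agent with value at most $h$ has at least $r$ neighbors above $\theta$. Then
$$
\tilde a\ge\min\{0,b_r-\rho^m\}\ge\theta-\rho^l,
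$$
and (8) makes it move. Hence $\{j:x_j(k)\le\theta\}$ is closed, and its values are below $R/2$.

The even $l\in\{m,m+1\}$ likewise gives a closed set with values above $R/2$. This contradicts (3). ∎

For fixed $F$, a prescribed error level can therefore be met on the graphs of [1] with a threshold that is only polynomially small in $n$. The bound on the number of transmissions is very large, but it does not depend on the attack.

**Remark 1.** The proof uses the trigger only through two facts: moves are longer than $c_0$, and a discrepancy above $2c_0$ causes a move. Safety, silence and the error bound thus also hold for the threshold $c_0+c_1\exp(-\alpha k)$ of [1]. The error bound applies as well to the values $y_i(k)$, which are called states in [1], because they lie in the range of the regular $x_j(k)$.

## IV. Lower Bound

In this section, we show that no monotone rule improves the exponent in Theorem 1.

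**Theorem 2.** *Let $\lambda=\lfloor n/(8r(F+1))\rfloor\ge1$. If a monotone memoryless rule achieves silent consensus at error level $c$ on every graph in $\mathbb G(n,r)$ under the $F$-total malicious model, then*
$$
c\ \ge\ 2\lambda^{m+1}c_0 .
$$

We first describe the graphs. Let $Q=r(F+1)$, so that $Q\ge2r$ and $8\lambda Q\le n$.

A *ladder with $K$ links* consists of layers $0,\dots,K$. Each layer is a complete graph on $Q$ nodes, divided into $F+1$ numbered blocks of size $r$. For $t\ge1$, each node in block $b$ of layer $t$ hears all of block $b$ of layer $t-1$. Further edges may be added. We may also *attach* nodes, each of which hears at least $r+F$ ladder nodes.

**Lemma 5.** *Every such graph is $(r,F+1)$-robust.*

*Proof.* Suppose that $S_1,S_2$ violate Definition 1. Let $B=\mathcal X^r_{S_1}\cup\mathcal X^r_{S_2}$, so $|B|\le F$. Choose $b$ so that block $b$ avoids $B$ in every layer.

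Let $S$ be either $S_1$ or $S_2$. The set $S\setminus B$ is nonempty, and its nodes have fewer than $r$ neighbors outside $S$. An attached node in this set hears at least $F+1$ ladder nodes of $S$. Hence $S\setminus B$ contains a ladder node.

This node belongs to block $b$ of its layer or hears all of that block. In either case, $S\setminus B$ meets the block. It then meets block $b$ of the preceding layer, and so on down to layer 0. Therefore $S$ contains at least $Q-r+1>Q/2$ nodes of layer 0. This cannot hold for both $S_1$ and $S_2$. ∎

*Proof of Theorem 2.* Let $g$ be as in Definition 2. We write $z^{[t]}$ for $t$ arguments equal to $z$. Safety has the following consequence.

> **(S)** Let $2r-1\le d<n$. If all but at most $F$ of the $d$ arguments of $g$ lie in $[0,1]$, then $|g|\le1$.

To see this, realize the arguments as the neighbor values of an agent at 0 in the complete graph on $d+1$ nodes. Make the exceptional neighbors malicious. This graph is in $\mathbb G(n,r)$, since the smaller of two disjoint sets has at least $r$ nodes outside it. A move would take the agent out of $[0,1]$, contrary to safety. Every use of (S) below has $Q-1\le d<2Q$.

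Let $P(p,D)$ be the statement that there is a ladder of regular agents, with at most $6\lambda$ links and $p$ attached malicious agents, such that:

- the malicious values are constant, and each layer has a common value;
- all regular agents are at rest;
- three of the layers have values $-D$, $0$ and $D$.

We prove $P(0,\lambda^2)$ and then multiply $D$ by $\lambda$ a total of $m-1$ times. All graphs used have at most $(6\lambda+1)Q+F+1\le n$ nodes, so they are in $\mathbb G(n,r)$ by Lemma 5.

*Part 1: $P(0,\lambda^2)$ holds.* Put
$$
\Gamma(u,w)=g\big(0^{[Q-1]},(-u)^{[r]},w^{[r]}\big).
$$
This is nonincreasing in $u$ and nondecreasing in $w$. Replacing $g(z)$ by $-g(-z)$ preserves the hypotheses of the theorem, so we may assume $\Gamma(\lambda,\lambda)\le0$.

A *slope of height $v$* is a ladder of regular agents at rest, with at least one link and a common value in $[0,v]$ on each layer. Its first layer has value $v$ and hears no other layer. Its last layer has value 0.

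A slope of height $w$ can be extended to height $v\ge w$ by adding a new first layer, which is at rest by (S). The old first layer remains at rest in either of two situations:

- (i) $v-w\le1$, by (S);
- (ii) $|\Gamma(w,v-w)|\le1$, provided that we also let each of its nodes hear $r$ nodes of the last layer.

We claim that each $v\in[0,\lambda^2]$ is the height of a slope with at most $2\lambda+v/\lambda$ links. For $v\le2\lambda$, use $2\lambda$ links with equally spaced values and apply (S). For $v>2\lambda$, we use induction on $\lceil v\rceil$.

Extend a slope of height $v-1$ to height $v$ by (i). Attach a complete graph of $Q$ regular agents, all starting at 0. Each of them also hears $r$ nodes of the first layer and $r$ nodes of the last. The resulting graph has at most $(3\lambda+3)Q$ nodes.

The attached agents always share a common value. By silence and safety, they come to rest at some $w\in[0,v]$, so $|\Gamma(w,v-w)|\le1$. If $w>v-\lambda$, then
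$$
-1\le\Gamma(w,v-w)\le\Gamma(v-\lambda,\lambda)\le\Gamma(\lambda,\lambda)\le0,
$$
and we may replace $w$ by $v-\lambda$. Thus we can assume $w\le v-\lambda$. Extending the inductively given slope of height $w$ by (ii) uses at most $2\lambda+w/\lambda+1\le2\lambda+v/\lambda$ links. This proves the claim.

Take a slope of height $\lambda^2$ with at most $3\lambda$ links. Identify its last layer with the first layer of a copy shifted down by $\lambda^2$. This gives $P(0,\lambda^2)$.

*Part 2: If $t=p+e\le F$, then $P(p,D)$ implies $P(t,\lambda D)$.* Take a ladder witnessing $P(p,D)$. Attach one regular agent, the *observer*, and $F-p$ further malicious agents heard only by the observer. The observer also hears $Q-1$ ladder nodes at 0, $t$ at $-D$, and $t$ at $D$. Nobody hears the observer, so the ladder stays at rest. Note that $t+(F-p)=r$.

Suppose that both
$$
g\big(0^{[Q-1]},D^{[r]},(-D)^{[t]}\big)>1
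\quad\text{and}\quad
g\big(0^{[Q-1]},(-D)^{[r]},D^{[t]}\big)<-1. \tag{12}
$$
Let the new malicious agents send $D$ when the observer's value is at most 0, and $-D$ otherwise. By monotonicity, the observer moves at every step. This contradicts silence, so one of the inequalities fails.

Assume that the first fails. Build a new ladder with $2\lambda$ links, and give layer $s$ the value $(\lambda-s)D$. Attach $t$ malicious agents with constant value $-(\lambda+1)D$, heard by all nodes of layers $1,\dots,2\lambda$. Relative to any such node, the malicious value is some $z\le-D$. By (S) and monotonicity,
$$
-1\le g\big(0^{[Q-1+r]},z^{[t]}\big)\le g\big(0^{[Q-1]},D^{[r]},z^{[t]}\big)\le g\big(0^{[Q-1]},D^{[r]},(-D)^{[t]}\big)\le1 .
$$
These nodes are therefore at rest, and so is layer 0 by (S). This gives $P(t,\lambda D)$. If the second inequality in (12) fails, use the same ladder with all values negated.

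By (1), Part 2 can be applied $m-1$ times. We obtain $P((m-1)e,\lambda^{m+1})$, and hence an execution with $V(k)\ge2\lambda^{m+1}$ for all $k$. ∎

Together, the two theorems determine the optimal order of the error for monotone rules when $r$ and $F$ are fixed. They also show how much additional robustness helps. For $F=4$ and $r=5,6,7,8,9$, the optimal exponents are $6,4,3,3,2$, respectively.

**Remark 2.** Monotonicity is what allows one group of malicious agents to hold every layer in Part 2, although the layers see that group at different distances. We do not prove a lower bound for nonmonotone rules or for rules with additional memory.

## V. Example

We compare our protocol with Protocols 1 and 2 of [1], using equal weights and $c_0=1$. In those protocols, an agent discards up to $F$ of the largest values above its own and up to $F$ of the smallest values below it. It then averages the rest with its own value. The own value is the current state in Protocol 1 and the last transmitted value in Protocol 2.

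Take $r=F+1$ and a ladder with nine links. Layer $t$ starts with state and transmitted value $t$. Attach one malicious agent and an observer starting at $4.5$. The observer hears the malicious agent, $F+1$ nodes of layer 0, and $F+1$ nodes of layer 9. The graph is $(F+1,F+1)$-robust by Lemma 5.

Under Protocols 1 and 2, layer 0 stays at 0 and the states in layer $t\ge1$ stay in $[t-1,t]$. Thus the ladder never transmits. If the observer's own value is $s\in(0,9)$, its new state is $(s+9)/4$ when the malicious agent sends 0, and $(s+18)/4$ when it sends 9. Both lie in $(0,9)$, and they differ by $9/4>2$. One of them is more than 1 away from the last transmitted value. The malicious agent can therefore force a transmission at every step.

Under the clipped MSR algorithm, the ladder is again at rest. For any malicious value, the observer has $a_r\le x\le b_r=9$, where $x$ is its own value, and Theorem 1 guarantees that it stops. For the attack above, which uses only the values 0 and 9, we get $\tilde a=9-\rho$, $a_r=0$ and $\tilde b=\rho$. Hence $y^-=8$ and $y^+=\rho-1$. The observer moves once, to 8, and never transmits again.

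## VI. Conclusion

Given a bound on the network size, a memoryless event-based protocol can be made silent under every $F$-total malicious attack on all $(F+1,F+1)$-robust graphs. For fixed $F$, its error is $O(n^{F+2})c_0$, and this order is optimal among monotone rules based on relative values. On $(r,F+1)$-robust graphs, the optimal exponent is $\lfloor r/(r-F)\rfloor+1$.

It remains open whether nonmonotone memoryless rules can do better, and whether the optimal error is compatible with polynomially many transmissions.
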